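# Least squares exercise rules for Bermudan derivatives: error bounds without moment conditions on the basis

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Let \(X=\{X_n\}_{n=0}^N\) be a Markov chain on a Borel set \(S\subset\mathbb R^D\), for instance a diffusion observed at exercise dates \(0=T_0<\dots<T_N\). Write \(\nu_n\) for the law of \(X_n\), \(E_{n,x}\) for the expectation given \(X_n=x\), and \(P_nf(x)=E_{n,x}[f(X_{n+1})]\). The value functions of the Bermudan derivative with Borel payoffs \(g_0,\dots,g_N\) satisfy
\[
v_N=g_N,\qquad v_n=g_n\vee P_nv_{n+1}.
\]
Put \(G_n=\max_{n\le m\le N}|g_m(X_m)|\) and \(G=G_0\). We suppose \(E_{n,x}[G_n]<\infty\) for all \(n,x\), so that these functions are defined everywhere. We make two standing assumptions.

**(A1)** \(D_0,\dots,D_{N-1}\) are Borel sets, and \(P_nv_{n+1}\ge g_n\) outside \(D_n\).

**(A2)** \(E[G^2]<\infty\).

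We first describe a class of exercise rules. Fix an integer \(J\ge0\), a number \(\lambda\ge0\), Borel sets \(R_n\subset D_n\), and Borel functions \(c_n^j\) for \(0\le n<N\), \(0\le j\le J\). Put
\[
\lambda_j=2^j\lambda,\qquad \mu_n=\max\{g_n,c_n^0,\dots,c_n^J\}.
\]
The holder carries a *level* \(j\in\{0,\dots,J\}\). At a date \(n<N\), in the state \(x\), she acts as follows.

* If \(x\notin R_n\) or \(\mu_n(x)\le c_n^j(x)+\lambda_j\), she continues and keeps her level.
* Otherwise she exercises if \(g_n(x)=\mu_n(x)\). If \(g_n(x)<\mu_n(x)\), she continues with the least level \(i\) such that \(c_n^i(x)=\mu_n(x)\).

At date \(N\) she exercises. Let \(Y_n^j\) be her cash flow, as a function of the path, when she enters date \(n\) with level \(j\). Put
\[
U_n^j(x)=E_{n,x}[Y_n^j],\qquad U_n=U_n^0,\qquad Q_n^j=P_nU_{n+1}^j.
\]
Her exercise date is a stopping time, so \(U_n^j\le v_n\).

The functions \(c_n^j\) are computed by simulation. Let \(V_n\) be the span of Borel functions \(\psi_{n,1},\dots,\psi_{n,K_n}\). Let \(X^{n,\ell}\), \(0\le n<N\), \(1\le\ell\le L_n\), be copies of \(X\), independent of each other and of \(X\). We call \(\{X^{n,\ell}\}_\ell\) the \(n\)-th batch. For \(n=N-1,\dots,0\) and each \(j\), let \(c_n^j\) minimize
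\[
\sum_{\ell=1}^{L_n}1_{R_n}(X_n^{n,\ell})\,\bigl|Y_{n+1}^j(X^{n,\ell})-c(X_n^{n,\ell})\bigr|^2,\qquad c\in V_n .
\]
If there are several solutions, we take the shortest coefficient vector. The choice \(J=0\), \(\lambda=0\), \(R_n=D_n\) is the method of Longstaff and Schwartz [10] in the form studied by Kusuoka [8]. We call it the *original method*.

From now on, \(E\) and the norms \(\|\cdot\|_p\) average over both \(X\) and the batches, while \(E_{n,x}\) acts on \(X\) only. The loss and the approximation error are given by
\[
\mathcal E_n^2=E\int|v_n-U_n|^2d\nu_n,\qquad
\alpha_n^2=\sum_{j=0}^JE\Bigl[\inf_{\psi\in V_n}\int_{R_n}|Q_n^j-\psi|^2d\nu_n\Bigr].
\]
As in [8], \(\alpha_n\) concerns the continuation values of the computed rules. Let \(\gamma\) be the decreasing rearrangement of \(G\) on \((0,1)\), and put
\[
\omega(u)^2=\int_0^{u\wedge1}\gamma(z)^2dz,\qquad t_n=\frac{K_n}{L_n+1},\qquad t=\sum_{n=0}^{N-1}t_n .
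\]
Then \(\omega(u)\to0\) as \(u\to0\), and \(\omega(u)\le\|G\|_p\,u^{1/2-1/p}\) for \(2\le p\le\infty\).

Kusuoka [8, Theorem 4 and Corollary 5] assumed that the basis is linearly independent, and that the basis and the payoffs have fourth moments. With errors cut off at 1, he showed that each date adds to the loss of the original method at most the approximation error and a term \(C_nL_n^{-1/2}\). The constant \(C_n\) depends on moments of the basis.

Clément, Lamberton and Protter [2] proved limit theorems for a fixed basis, and the choice of the basis is discussed in [9]. For a variant using the exact Gram matrix, Glasserman and Yu [7] found that the coefficients of polynomials of Brownian motion can be estimated in mean square from \(L\) paths only up to degree \(O(\log L)\). Egloff [5] treated uniformly bounded classes of functions. Zanger [15, 16] allowed unbounded classes and, in [16], a single set of paths, for payoffs which are bounded or in \(L^p\) with \(p>2\). These bounds involve the true continuation values, logarithmic factors, and constants exponential in \(N\) (see also [1]). In the recent kernel method of [3], the errors are again summed over the dates.

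We prove the following.

(i) Under (A1) and (A2) alone, the original method satisfies
\[
\mathcal E_n\le\mathcal E_{n+1}+\alpha_n+3\omega(t_n).
\]
Nothing is assumed on the basis and nothing is truncated. For \(N=1\) and every law of \(G\), the last term is optimal up to an absolute constant, in the worst case over chains and bases.

(ii) If \(R_n=D_n\) and \(|g_n|\le\lambda_J\) for all \(n\), the loss from every starting point is at most \(\lambda\) plus 16 times the expected *largest* regression error along the path. The errors may be unknown and unbounded. A single threshold does not have this property.

(iii) Assume only (A1), (A2) and \(t\le1\), and take \(J=\lceil\log_2(1/t)\rceil\). With \(\lambda\) and \(R_n\) chosen from the law of \(G\) and the conditional second moments of the \(G_n\),
\[
\mathcal E_0\le C\Bigl\{\Bigl(\sum_n\alpha_n^2\Bigr)^{1/2}+\sqrt{\log(J+2)}\;\omega(t)\Bigr\},
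\]
where \(C\) is absolute. For every law of \(G\), this is optimal in the worst case among methods which see only the paths with \(X_n^{n,\ell}\in D_n\). The optimality is up to factors of order \(\sqrt{J+1}\) in the first term and \(\sqrt{\log(J+2)}\) in the second. The original method does not satisfy such a bound.

Two ideas are borrowed. The leave-one-out argument in Lemma 4 comes from Forster and Warmuth [6] and from Mourtada, Vaškevičius and Zhivotovskiy [11], who assume a bounded response or a bounded conditional second moment. For bounded payoffs, (i) with \(\|G\|_\infty\sqrt{t_n}\) in place of \(\omega(t_n)\) essentially follows from [11] and [8]. Leverages were used for another purpose in Bermudan pricing in [14].

The second idea is to change a decision only when the estimated gain exceeds a threshold. It is used by Weisz, György, Kozuno and Szepesvári [13] for general decision processes. They need a known uniform bound on the errors, and their loss is linear in the horizon. Here it is combined with the familiar doubling device, in the form of coupled levels, which removes the need for such a bound.

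**Remark 1** The \(J+1\) regressions at one date have the same design matrix. The method therefore costs \(O(J+1)\) times as much as the original one and needs no additional paths.

## 2 Preliminary Results

In the first lemma the functions \(c_n^j\) are arbitrary. Put
\[
e_n=1_{R_n}\max_{0\le j\le J}|c_n^j-Q_n^j|.
\]
Assertion (1) is a form of [8, Lemma 2].

**Lemma 2** *Let \(0\le n<N\).*

(1) *If \(J=0\), \(\lambda=0\) and \(R_n=D_n\), then*
\[
v_n-U_n\le P_n(v_{n+1}-U_{n+1})+e_n\wedge|g_n-Q_n^0|.
\]

(2) *In general, let \(B_m\supset D_m\setminus R_m\) be Borel sets, and put*
\[
Z=\max_{n\le m<N}(1_{S\setminus B_m}e_m)(X_m),\qquad
F=\max_{n\le m<N}G_m1_{\{X_m\in B_m\text{ or }G_m>\lambda_J\}}.
\]
*Then, for every \(x\in S\),*
\[
v_n(x)-U_n(x)\le\lambda+E_{n,x}[16Z+2F].
\]
*In particular, if \(R_m=D_m\) and \(|g_m|\le\lambda_J\) for all \(m\), then*
\[
v_n(x)-U_n(x)\le\lambda+16\,E_{n,x}\Bigl[\max_{n\le m<N}e_m(X_m)\Bigr].\tag{2.1}
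\]

**Proof.** (1) Outside \(D_n\) we have equality, by (A1). On \(D_n\) we have \(v_n\le g_n\vee Q_n^0+P_n(v_{n+1}-U_{n+1})\). If \(g_n\vee Q_n^0-U_n\) is not zero, it equals \(|g_n-Q_n^0|\), and \(g_n\) lies between \(c_n^0\) and \(Q_n^0\). This gives (1).

(2) We begin with two inequalities, valid for all \(m<N\) and all \(j\):
\[
U_m^j\ge Q_m^j\quad\text{on }\{2e_m\le\lambda_j\},\tag{2.2}
\]
\[
U_m^j\ge\max\{g_m,Q_m^0,\dots,Q_m^J\}-2e_m-\lambda_j\quad\text{on }R_m.\tag{2.3}
\]
On \(R_m\), the maximum in (2.3) is at most \(\mu_m+e_m\). Both inequalities follow by inspecting three cases.

Case 1. Outside \(R_m\) we have \(U_m^j=Q_m^j\).

Case 2. On \(R_m\cap\{\mu_m\le c_m^j+\lambda_j\}\) we have \(U_m^j=Q_m^j\ge\mu_m-\lambda_j-e_m\).

Case 3. On the rest of \(R_m\), either \(U_m^j=g_m=\mu_m\), or \(U_m^j=Q_m^i\) with \(c_m^i=\mu_m\). So \(U_m^j\ge\mu_m-e_m>Q_m^j+\lambda_j-2e_m\).

Now we work under \(E_{n,x}\), with the natural filtration \(\{\mathcal F_m\}\). Write \(\varepsilon_m=2e_m(X_m)\). Let \(\tau\) be the first \(m\ge n\) at which one of the following occurs.

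(a) \(m=N\).

(b) \(m<N\), and either \(X_m\in B_m\) or \(\varepsilon_m>\lambda_J\).

(c) \(m<N\), (b) fails, and \(g_m(X_m)>P_mv_{m+1}(X_m)\).

Before \(\tau\) we have \(v_m(X_m)=P_mv_{m+1}(X_m)\). Hence \(v_n(x)=E_{n,x}[v_\tau(X_\tau)]\).

We introduce auxiliary levels, which need not be those of the holder. Put \(j_{n-1}=0\). For \(n\le m<\tau\), let \(j_m\) be the least \(j\ge j_{m-1}\) with \(\lambda_j\ge\varepsilon_m\). It exists because (b) has not occurred, and it is \(\mathcal F_m\)-measurable. Put
\[
W_m=U_m^{j_{m-1}}(X_m)\quad(m\le\tau),\qquad
k_m=(\varepsilon_m+\lambda_{j_{m-1}})1_{\{j_m>j_{m-1}\}}\quad(m<\tau).
\]
On \(\{m<\tau\}\) we have
\[
E_{n,x}[W_{m+1}\mid\mathcal F_m]=Q_m^{j_m}(X_m)\le W_m+k_m .
\]
Indeed, this is (2.2) if \(j_m=j_{m-1}\). If \(j_m>j_{m-1}\), then \(\varepsilon_m>0\), so \(X_m\in R_m\) and (2.3) applies. Since \(W_n=U_n(x)\), summation gives
\[
v_n(x)-U_n(x)\le E_{n,x}\Bigl[\sum_{m=n}^{\tau-1}k_m+v_\tau(X_\tau)-W_\tau\Bigr].\tag{2.4}
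\]

We claim that, on every path,
\[
\sum_{m=n}^{\tau-1}k_m\le10Z,\qquad\lambda_{j_{\tau-1}}\le\lambda+4Z.\tag{2.5}
\]
This is clear if the auxiliary level never increases. Otherwise, let it increase at the dates \(m_1<\dots<m_p\), through the values \(0=i_0<i_1<\dots<i_p\). By minimality, \(\lambda_{i_p}/2<\varepsilon_{m_p}\le2Z\). Since the thresholds are geometric,
\[
\sum_{a=0}^{p-1}\lambda_{i_a}\le\lambda_{i_p}\le4Z,\qquad
\sum_{a=1}^{p}\varepsilon_{m_a}\le\sum_{a=1}^{p-1}\lambda_{i_a}+2Z\le6Z .
\]
This proves (2.5).

It remains to bound \(v_\tau(X_\tau)-W_\tau\). In case (a) it vanishes.

In case (c), (A1) gives \(X_\tau\in D_\tau\setminus B_\tau\subset R_\tau\), and \(v_\tau(X_\tau)=g_\tau(X_\tau)\). By (2.3) and (2.5), the difference is at most \(\lambda+6Z\).

In case (b) the difference is at most \(2E_{n,x}[G_\tau\mid\mathcal F_\tau]\). This case is an event in \(\mathcal F_\tau\), so we may replace the difference by \(2G_\tau\) in (2.4). If \(X_\tau\in B_\tau\) or \(G_\tau>\lambda_J\), then \(G_\tau\le F\). Otherwise \(G_\tau\le\lambda_J<\varepsilon_\tau\le2Z\). Thus \(2G_\tau\le2F+4Z\).

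Inserting these bounds in (2.4) proves (2). Taking \(B_m=\emptyset\) gives (2.1). ∎

**Remark 3** With one threshold, errors in \(L^2\) can still add up, even if their size \(\varepsilon>0\) is known. Let \(J=0\), let \(\lambda\ge0\) be arbitrary, and put \(\eta=\lambda\vee(\varepsilon/3)\). Take a constant chain with two states and \(R_n=D_n=S\). At one state, of probability \(\varepsilon^2/(3\eta)^2\), let \(g_n=n\eta\) and \(c_n^0=(n-2)\eta\). At the other, let \(g_n=c_n^0=0\). At the first state the rule exercises at every date, so \(Q_n^0=(n+1)\eta\) there. Hence \(\|e_n\|_{L^2(\nu_n)}=\varepsilon\) for all \(n\), while \(\|v_0-U_0\|_{L^2(\nu_0)}=N\varepsilon/3\).

We return to the least squares functions \(c_n^j\). Define the leverage of a point \(x\) by
\[
h_n(x)=\sup_{\psi\in V_n}\frac{(1_{R_n}\psi)(x)^2}{(1_{R_n}\psi)(x)^2+\sum_{\ell=1}^{L_n}(1_{R_n}\psi)(X_n^{n,\ell})^2},
\]
with \(0/0=0\). Put
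\[
\Gamma_n(x)^2=E_{n,x}[G_n^2],\qquad
s_n^2=E[h_n(X_n)G_n^2]=E[(h_n\Gamma_n^2)(X_n)].
\]
Let \(\kappa_0=1\), and \(\kappa_J=(32\log(2J+2))^{1/2}\) for \(J\ge1\).

The function \(\omega^2\) is concave and vanishes at 0. So it is subadditive, and \(\omega(u)^2/u\) is nonincreasing. Moreover, for any random variable \(\chi\) and any \(u>0\),
\[
E[\chi G^2]\le\omega(u)^2\qquad\text{if }0\le\chi\le1\text{ and }E[\chi]\le u.\tag{2.6}
\]
This is trivial for \(u\ge1\). For \(u<1\), take expectations in \(\chi G^2\le(G^2-\gamma(u)^2)^++\gamma(u)^2\chi\).

We also use Nemirovski's inequality in the form given in [4]. If \(\xi_\ell\) are independent centered random vectors in \(\mathbb R^d\), then
\[
E\Bigl[\Bigl|\sum_\ell\xi_\ell\Bigr|_\infty^2\Bigr]\le8\log(2d)\sum_\ell E\bigl[|\xi_\ell|_\infty^2\bigr].\tag{2.7}
\]

**Lemma 4** (1) *\(E[h_n(X_n)]\le t_n\) and \(s_n\le\omega(t_n)\).*

(2) *\(\|((1-h_n)e_n)(X_n)\|_2\le\alpha_n+\kappa_Js_n\).*

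(3) *If the \(\psi_{n,k}\) are orthonormal in \(L^2(R_n,\nu_n)\) and \(d_n^2=\int_{R_n}(\sum_k\psi_{n,k}^2)^2d\nu_n\), then \(s_n^2\le6d_n^2\|G\|_4^2/L_n\).*

**Proof.** Write \(L=L_n\), \(X^{n,0}=X\) and \(x_\ell=X_n^{n,\ell}\). Condition on the batches after the \(n\)-th. Then \(Y_{n+1}^j\) and \(Q_n^j\) are fixed functions, and \(X^{n,0},\dots,X^{n,L}\) are independent and identically distributed.

For a function \(f\), let \([f]=((1_{R_n}f)(x_\ell))_{\ell=0}^L\in\mathbb R^{L+1}\). Let \(H\) be the orthogonal projection onto \(\{[\psi]:\psi\in V_n\}\). Then \(H_{00}=h_n(x_0)\). We denote this number by \(h\).

(1) We have \(\operatorname{tr}H\le K_n\), and the diagonal entries of \(H\) have the same law. So \(E[h]\le t_n\). Now use (2.6).

(2) Put \(q^j=[Q_n^j]\), \(z^j=[c_n^j]\) and
\[
\xi_\ell^j=1_{R_n}(x_\ell)\bigl(Y_{n+1}^j(X^{n,\ell})-Q_n^j(x_\ell)\bigr).
\]
Let \(y^j\) have coordinates \(y_0^j=z_0^j\) and \(y_\ell^j=q_\ell^j+\xi_\ell^j\) for \(\ell\ge1\). The normal equations say that \(y^j-z^j\) is orthogonal to the range of \(H\). Thus \(z^j=Hy^j\). The coordinate 0 of this identity can be written as
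\[
(1-h)(z_0^j-q_0^j)=-((I-H)q^j)_0+\sum_{\ell=1}^LH_{0\ell}\,\xi_\ell^j.\tag{2.8}
\]
By exchangeability, for every \(\psi\in V_n\),
\[
E\bigl[((I-H)q^j)_0^2\bigr]=\frac{E|(I-H)q^j|^2}{L+1}\le\frac{E|q^j-[\psi]|^2}{L+1}=\int_{R_n}|Q_n^j-\psi|^2d\nu_n .
\]
Take the infimum over \(\psi\), sum over \(j\), and remove the conditioning. This gives \(\|\max_j|((I-H)q^j)_0|\|_2\le\alpha_n\).

Given also \(x_0,\dots,x_L\), the vectors \((\xi_\ell^j)_j\) are independent and centered. The conditional second moment of \(\max_j|\xi_\ell^j|\) is at most \(4\Gamma_n(x_\ell)^2\), and at most \(\Gamma_n(x_\ell)^2\) if \(J=0\). By (2.7), or by orthogonality if \(J=0\),
\[
E\Bigl[\max_j\Bigl|\sum_{\ell=1}^LH_{0\ell}\xi_\ell^j\Bigr|^2\Bigr]
\le\kappa_J^2\sum_{\ell=1}^LE[H_{0\ell}^2\Gamma_n(x_\ell)^2]
=\kappa_J^2\sum_{\ell=1}^LE[H_{0\ell}^2\Gamma_n(x_0)^2]\le\kappa_J^2s_n^2 .
\]
The equality comes from exchanging the indices 0 and \(\ell\). The last step uses \(\sum_{\ell=0}^LH_{0\ell}^2=h\). Since \(e_n(x_0)=\max_j|z_0^j-q_0^j|\), assertion (2) follows from (2.8).

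(3) Let \(\Psi=(1_{R_n}\psi_{n,k})_k\) and \(\Sigma=L^{-1}\sum_{\ell\ge1}\Psi(x_\ell)\Psi(x_\ell)^\top\). The mean square Hilbert–Schmidt norm of \(\Sigma-I\) is at most \(d_n^2/L\). So the event \(\{\|\Sigma-I\|>1/2\}\), which is independent of \(X\), has probability at most \(4d_n^2/L\). Outside it, \(h_n\le2|\Psi|^2/L\). Therefore
\[
s_n^2\le L^{-1}\bigl(2d_n\|G\|_4^2+4d_n^2\|G\|_2^2\bigr).
\]
As \(d_n\ge K_n\ge1\), this proves (3). ∎

## 3 Main Result

Throughout this section we assume (A1) and (A2). The basis is arbitrary except where we say otherwise.

**Theorem 5** (1) *The original method satisfies, for \(0\le n<N\),*
\[
\mathcal E_n\le\mathcal E_{n+1}+\alpha_n+3s_n\le\mathcal E_{n+1}+\alpha_n+3\,\omega\Bigl(\frac{K_n}{L_n+1}\Bigr).
\]

(2) *Let \(J\), \(\lambda\) and \(R_m\subset D_m\) be arbitrary, and let \(A=\{G>\lambda_J\}\cup\bigcup_{m<N}\{X_m\in D_m\setminus R_m\}\). Then*
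\[
\mathcal E_n\le\lambda+32\Bigl(\sum_{m=n}^{N-1}\alpha_m^2\Bigr)^{1/2}+35\kappa_J\Bigl(\sum_{m=n}^{N-1}s_m^2\Bigr)^{1/2}+2\|G1_A\|_2 .
\]

(3) *Suppose that, for all \(m\), we have \(R_m=D_m\), \(L_m=L\) and \(|g_m|\le M\), where \(M=\lambda_J>0\). Suppose also that the \(\psi_{m,k}\) are orthonormal in \(L^2(D_m,\nu_m)\) and that \(\sum_k\psi_{m,k}^2\le\Lambda\) on \(D_m\). Let \(\Pi_m\) be the orthogonal projection onto \(V_m\), and put \(r_m=1_{D_m}\max_j|Q_m^j-\Pi_mQ_m^j|\). Let \(0<\delta<1\). Then, with probability at least \(1-\delta\), for all \(n<N\) and \(x\in S\),*
\[
v_n(x)-U_n(x)\le2^{-J}M+16E_{n,x}\Bigl[\max_{n\le m<N}r_m(X_m)\Bigr]+111M\Lambda\sqrt{\frac{\log(2N(J+2)\Lambda/\delta)}{L}} .
\]

By Lemma 4 (3), assertion (1) contains the rate \(L_n^{-1/2}\) of [8] under the assumptions made there.

**Proof.** (1) A minimum is at most any convex combination, and \(|g_n-Q_n^0|\le2\Gamma_n\). Hence
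\[
e_n\wedge|g_n-Q_n^0|\le(1-h_n)e_n+2h_n\Gamma_n .
\]
By Lemma 4 (2) and \(h_n^2\le h_n\), the right side evaluated at \(X_n\) has norm at most \(\alpha_n+3s_n\). The operator \(P_n\) is a contraction from \(L^2(\nu_{n+1})\) to \(L^2(\nu_n)\). So Lemma 2 (1) gives the first inequality, and Lemma 4 (1) gives the second.

(2) For fixed batches, apply Lemma 2 (2) with \(B_m=(D_m\setminus R_m)\cup\{h_m>1/2\}\). By Jensen's inequality,
\[
\mathcal E_n\le\lambda+16\|Z\|_2+2\|F\|_2 .
\]
Outside \(B_m\) we have \(e_m\le2(1-h_m)e_m\). So Lemma 4 (2) yields
\[
\|Z\|_2^2\le4\sum_{m=n}^{N-1}(\alpha_m+\kappa_Js_m)^2 .
\]
Also \(F\le G1_A+\max_{n\le m<N}G_m1_{\{h_m(X_m)>1/2\}}\). The last maximum has second moment at most \(2\sum_{m\ge n}s_m^2\). Since \(32\kappa_J+2\sqrt2\le35\kappa_J\), assertion (2) follows.

(3) Put \(u=\log(2N(J+2)\Lambda/\delta)\) and \(\varepsilon=(3\Lambda u/L)^{1/2}\). Note that \(1\le K_m\le\Lambda\). If \(\varepsilon>1/2\), the asserted bound exceeds \(2M\) and is trivial. So let \(\varepsilon\le1/2\).

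We use the matrix Bernstein inequality [12, Theorem 1.6]. Let \(\Xi_\ell\) be independent centered \(d\times d'\) matrices with \(\|\Xi_\ell\|\le b\). Suppose that \(\sum E[\Xi_\ell\Xi_\ell^\top]\) and \(\sum E[\Xi_\ell^\top\Xi_\ell]\) have norm at most \(\sigma^2\). Then
\[
P\Bigl(\Bigl\|\sum_\ell\Xi_\ell\Bigr\|\ge y\Bigr)\le(d+d')\exp\Bigl(-\frac{y^2/2}{\sigma^2+by/3}\Bigr).
\]

Fix \(m\) and condition on the later batches. Define \(\Psi\) and \(\Sigma\) for the date \(m\) as in the proof of Lemma 4 (3). Put
\[
w^j=L^{-1}\sum_{\ell=1}^L\Psi(X_m^{m,\ell})\,Y_{m+1}^j(X^{m,\ell}).
\]
The mean \(a^j\) of \(w^j\) is the coefficient vector of \(\Pi_mQ_m^j\), and \(|a^j|\le M\). The inequality applies to \(L(\Sigma-I)\) and to \(L(w^j-a^j)/M\), with \(b=2\Lambda\), \(\sigma^2=L\Lambda\) and \(y=L\varepsilon\). Each of the resulting probabilities is at most \(2\Lambda\exp(-3L\varepsilon^2/(8\Lambda))\le2\Lambda e^{-u}\).

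Thus, with probability at least \(1-\delta\), we have \(\|\Sigma-I\|\le\varepsilon\) and \(|w^j-a^j|\le M\varepsilon\) for all \(m\) and \(j\). On this event the coefficient vector \(\Sigma^{-1}w^j\) of \(c_m^j\) satisfies
\[
|\Sigma^{-1}w^j-a^j|\le2\bigl(|w^j-a^j|+\|\Sigma-I\|\,|a^j|\bigr)\le4M\varepsilon .
\]
Hence \(e_m\le r_m+4M\varepsilon\sqrt\Lambda\). Now apply (2.1), noting that \(64\sqrt3<111\). ∎

We first draw a consequence for the original method in terms of the true continuation values, which is the form used in [5, 15, 16].

**Corollary 6** *Let \(\beta_n\) be the distance from \(P_nv_{n+1}\) to \(V_n\) in \(L^2(D_n,\nu_n)\). The original method satisfies*
\[
\mathcal E_0\le\sum_{n=0}^{N-1}2^n\bigl(\beta_n+3\omega(t_n)\bigr).
\]
*So, for a fixed chain and fixed payoffs, \(\mathcal E_0\to0\) whenever \(\beta_n\to0\) and \(K_n/L_n\to0\) for every \(n\).*

**Proof.** The triangle inequality gives \(\alpha_n\le\beta_n+\mathcal E_{n+1}\). Insert this in Theorem 5 (1) and iterate. ∎

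For example, let \(X_n\) be a \(D\)-dimensional Brownian motion started at 0 and observed at \(T_n\). Let \(V_n\) consist of the polynomials of degree at most \(k\), and let \(L_n=L\). The operator \(P_n\) multiplies the normalized Hermite coefficients of degree \(i\) by \((T_n/T_{n+1})^{i/2}\). Hence \(\alpha_n\le(T_n/T_{n+1})^{(k+1)/2}\|G\|_2\). For fixed dates, the loss of the original method therefore tends to zero whenever \(k\to\infty\) and \(k^D/L\to0\). So the logarithmic restriction on the degree in [7] does not apply to this loss.

Next we choose the parameters in Theorem 5 (2).

**Corollary 7** *Suppose \(t\le1\). Take \(J=\lceil\log_2(1/t)\rceil\) and \(\lambda=\|G\|_2\sqrt t\).*

(1) *If \(R_n=D_n\) for all \(n\), then*
\[
\mathcal E_0\le32\Bigl(\sum_n\alpha_n^2\Bigr)^{1/2}+38\kappa_J\Bigl(\sum_n\omega(t_n)^2\Bigr)^{1/2}.
\]

(2) *If \(R_n=\{x\in D_n:\Gamma_n(x)^2\le\omega(t)^2/t\}\) for all \(n\), then*
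\[
\mathcal E_0\le32\Bigl(\sum_n\alpha_n^2\Bigr)^{1/2}+39\kappa_J\,\omega(t).
\]

**Proof.** Since \(\omega(u)^2/u\) is nonincreasing, \(\lambda\le\omega(t)\). Since \(\lambda_J\ge\|G\|_2/\sqrt t\), we have \(P(G>\lambda_J)\le t\).

In case (1), (2.6) gives \(\|G1_A\|_2\le\omega(t)\). We also have \(s_n\le\omega(t_n)\) and \(\omega(t)^2\le\sum_n\omega(t_n)^2\). So Theorem 5 (2) gives the claim.

In case (2), \(h_n\) vanishes outside \(R_n\). So \(s_n^2\le t_n\omega(t)^2/t\), and \(\sum_ns_n^2\le\omega(t)^2\). Let \(A'\) be the event that \(\Gamma_m(X_m)^2>\omega(t)^2/t\) for some \(m<N\), and let \(p=P(A')\). Suppose \(p>0\). Decomposing \(A'\) according to the first such \(m\), and using the Markov property and (2.6), we get
\[
\omega(p)^2\ge E[G^21_{A'}]>p\,\omega(t)^2/t .
\]
This forces \(p<t\). Thus \(P(A)\le2t\) and \(\|G1_A\|_2\le\sqrt2\,\omega(t)\). Now apply Theorem 5 (2). ∎

Assertion (1) needs only the number \(\|G\|_2\). Its last term is at most \(38\kappa_J\|G\|_\infty\sqrt t\) for bounded payoffs. Assertion (2) also needs \(\omega(t)\) and the functions \(\Gamma_n\).

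If the continuation value at date \(n\) of every exercise rule lies within \(a_n\) of \(V_n\) in \(L^2(D_n,\nu_n)\), then \(\alpha_n^2\le(J+1)a_n^2\). The next result therefore gives the optimality stated in Section 1.

**Proposition 8** *Fix a square integrable law on \([0,\infty)\), with decreasing rearrangement \(\gamma\). Fix \(K_n,L_n\ge1\) with \(t\le1\), and \(a_n\ge0\) with \(\sum_na_n^2\le\omega(1)^2\). There is a finite family of chains, with common \(\nu_0,g_n,D_n,V_n\) and satisfying (A1) and (A2), which has the following properties.*

(1) *In each chain, \(G\) has the given law, and the continuation value at date \(n\) of every exercise rule lies within \(a_n\) of \(V_n\) in \(L^2(D_n,\nu_n)\).*

(2) *Consider any method which knows the family and builds a possibly randomized stopping time from the paths \(X^{n,\ell}\) with \(X_n^{n,\ell}\in D_n\). For some chain of the family, its loss satisfies*
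\[
\mathcal E_0\ge\frac14\max\Bigl\{\omega(t),\Bigl(\sum_na_n^2\Bigr)^{1/2}\Bigr\}.
\]
*If \(N=1\), this remains true when the method sees the whole batch.*

**Proof.** We choose finitely many disjoint intervals \(I\subset(0,1)\). Each has a date \(n(I)<N\) and length at most \(1/(L_{n(I)}+1)\).

Case 1. Suppose \(\omega(t)^2\ge\sum_na_n^2\). Divide \((0,t)\) so that each date \(n\) has \(K_n\) intervals of length \(1/(L_n+1)\). Let \(V_n\) be spanned by the functions \(\gamma1_I\) with \(n(I)=n\).

Case 2. Otherwise, take disjoint intervals on which \(\gamma^2\) has the integrals \(a_0^2,\dots,a_{N-1}^2\). Cut the \(n\)-th into sufficiently short pieces and give them the date \(n\). Let \(V_n=\{0\}\).

In both cases \(\sum_I\int_I\gamma^2=\max\{\omega(t)^2,\sum_na_n^2\}\).

The states are pairs \((u,z)\in(0,1)\times\{-1,0,1\}\), and the basis functions depend on \(u\) only. Let \(X_0=(u,0)\) with \(u\) uniform. The family is indexed by signs \(\theta=(\theta_I)\). If \(u\in I\), the state \((u,0)\) at date \(n(I)\) moves to \((u,\theta_I)\). All other transitions leave the state unchanged. Put
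\[
g_n(u,z)=\begin{cases}z\gamma(u)&\text{if }u\in I\text{ for some }I\text{ with }n(I)\le n,\\-\gamma(u)&\text{otherwise,}\end{cases}
\]
and \(D_n=\{(u,0):u\in I\text{ for some }I\text{ with }n(I)=n\}\). Then (A1) holds and \(G=\gamma(u)\). On \(D_n\), every rule has the continuation value \(\theta_I\gamma(u)\). This proves (1).

Now let the signs \(\theta_I\) be independent and fair, and fix \(I\). With probability at least \(1/e\), no path of the batch \(n(I)\) starts in \(I\). Paths of other batches which start in \(I\) are never shown to the method. So, on this event, its data do not depend on \(\theta_I\). For \(N=1\) this is true of the whole batch.

On the same event, fix \(u\in I\), and let \(p\) be the probability that the rule started at \((u,0)\) continues beyond \(n(I)\). Then \(p\) does not depend on \(\theta_I\). The loss is at least \((1-p)\gamma(u)\) if \(\theta_I=1\), and at least \(p\gamma(u)\) if \(\theta_I=-1\). Its mean square is thus at least \(\gamma(u)^2/4\). So the average of \(\mathcal E_0^2\) over \(\theta\) is at least \((4e)^{-1}\sum_I\int_I\gamma^2\). Since \(4e<16\), assertion (2) follows. ∎

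In this family \(\Gamma_n=\gamma\) on \(D_n\) for every \(\theta\), so both methods of Corollary 7 are among those covered.

Finally we show that the original method cannot attain Corollary 7, even when it has no approximation error.

**Proposition 9** *There are absolute constants \(c>0\) and \(N_*\) with the following property. For all \(N,L\ge N_*\) there is a model with \(|g_n|\le1\), \(R_n=D_n=S\), \(L_n=L\), and an orthonormal basis with \(K_n=2\) and \(\Lambda=3\). In this model \(Q_n^j\in V_n\) for every choice of \(J\) and \(\lambda\), and the original method satisfies*
\[
\mathcal E_0\ge E\int(v_0-U_0)\,d\nu_0\ge c\min\Bigl\{1,\frac{N}{\sqrt L\,\log N}\Bigr\}.
\]

In the same model, Theorem 5 (3) with \(M=1\), \(J=\lceil\log_2L\rceil\) and \(\delta=1/L\) gives a loss \(O(\sqrt{\log(NL)/L})\).

**Proof.** Put
\[
\rho=\frac1{20\sqrt L},\qquad k=\lceil16\log(2N)\rceil,\qquad\eta=\min\Bigl\{\frac\rho{2k},\frac1{200N}\Bigr\}.
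\]
Let \(X_n=(\zeta,\sigma_n)\), where \(\zeta\in\{0,1\}\) and \(\sigma_0,\dots,\sigma_N\in\{-1,1\}\) are independent and fair. Let \(g_n(0,\sigma)=n\eta\) for all \(n\). Let \(g_n(1,\sigma)=-1\) for \(n<N\), and \(g_N(1,\sigma)=\sigma\). The basis consists of \(\sqrt2\,1_{\{\zeta=0\}}\) and \(\sigma\).

Consider one regression at date \(n\), with signs \(\sigma^\ell\) and cash flows \(Y^\ell\). Let \(I_i\) be the set of paths with \(\zeta=i\). Let \(\bar\sigma\) and \(\bar Y\) be the means over \(I_0\), taken to be 0 if \(I_0\) is empty. The fitted coefficient of \(\sigma\) is
\[
b=\frac{\sum_{I_0}(\sigma^\ell-\bar\sigma)Y^\ell+\sum_{I_1}\sigma^\ell Y^\ell}{|I_0|(1-\bar\sigma^2)+|I_1|}.\tag{3.1}
\]
If \(I_0\) is not empty, the fitted value at \((0,\sigma)\) is \(\bar Y+b(\sigma-\bar\sigma)\).

Since \(\sum_{I_0}|\sigma^\ell-\bar\sigma|=|I_0|(1-\bar\sigma^2)\), we have \(|b|\le1\). If the denominator in (3.1) vanishes, the shortest solution has \(|b|\le1/3\). Hence no level exercises before \(N\) when \(\zeta=1\). The cash flow is then \(\sigma_N\), and \(Q_n^j(1,\cdot)=0\). Also \(Q_n^j(0,\cdot)\) is constant, because the signs are independent. Thus \(Q_n^j\in V_n\).

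Now take the original method, and write \(q_n=Q_n^0(0,\cdot)\). Call the date \(n\) *low* if \(\min_\sigma c_n^0(0,\sigma)<q_n-\rho\). We show that, given the later batches, this has probability at least \(1/16\).

For large \(L\), with probability at least \(3/4\), we have \(|I_0|,|I_1|\ge L/4\) and \(|\bar\sigma|\le1/2\). Condition on date-\(n\) states with these properties. The second sum in (3.1) is a sum of \(|I_1|\) independent fair signs, and it is independent of the first. Its fourth moment is at most \(3|I_1|^2\). By the Paley–Zygmund inequality and symmetry, it is at least \(|I_1|^{1/2}/2\) with probability at least \(3/32\). The same holds for its negative. Consequently \(|b|\ge1/(4\sqrt L)=5\rho\) with probability at least \(3/32\).

The cash flows in \(I_0\) lie in \([0,N\eta]\) and have mean \(q_n\). By Chebyshev's inequality, \(|\bar Y-q_n|>\rho\) has probability at most \(400(N\eta)^2\le1/100\). If \(|b|\ge5\rho\) and \(\bar Y\le q_n+\rho\), then
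\[
\min_\sigma c_n^0(0,\sigma)\le\bar Y-|b|/2<q_n-\rho .
\]
As \(\frac34(\frac3{32}-\frac1{100})>\frac1{16}\), the claim is proved.

It follows that, with probability at least \(1-N(15/16)^k\ge1/2\), every \(k\) consecutive dates in \(\{0,\dots,N-1\}\) contain a low one. We work on this event.

Put \(y_n=q_n-n\eta\ge0\), so that \(y_{N-1}=\eta\). We always have \(y_{n-1}\le y_n+\eta\). If \(n\) is low and \(y_n\le\rho\), the rule exercises at one of the states \((0,\pm1)\), and then \(y_{n-1}\le y_n/2+\eta\).

Let \(f_n\le k-1\) be the length of the run of dates \(n+1,n+2,\dots\) before \(N\) which are not low. Backward induction gives
\[
y_n\le(k+1+f_n)\eta\le2k\eta\le\rho .
\]
Hence \(U_0(0,\sigma)\le q_0\le2k\eta\), whereas \(v_0(0,\sigma)=N\eta\). The expected loss is therefore at least \((N-2k)\eta/4\). For large \(N\) this is the asserted bound. ∎

**Remark 10** Lemma 2 holds however the functions \(c_n^j\) are obtained. Theorem 5, like [8], uses an independent batch for each date, and we do not claim it for a single reused set of paths. We also do not know whether the factors \(\sqrt{J+1}\) and \(\kappa_J\) which separate Corollary 7 (2) from Proposition 8 are necessary.

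## References

[1] D. Belomestny, M. Kaledin and J. Schoenmakers, Semi-tractability of optimal stopping problems via a weighted stochastic mesh algorithm, arXiv:1906.09431.

[2] E. Clément, D. Lamberton and P. Protter, An analysis of a least squares regression method for American option pricing, *Finance Stoch.* 6 (2002), 449–471.

[3] A. Della Vecchia and D. Filipović, Error propagation in dynamic programming: from stochastic control to American option pricing, arXiv:2509.20239.

[4] L. Dümbgen, S. van de Geer, M. Veraar and J. Wellner, Nemirovski's inequalities revisited, *Amer. Math. Monthly* 117 (2010), 138–160.

[5] D. Egloff, Monte Carlo algorithms for optimal stopping and statistical learning, *Ann. Appl. Probab.* 15 (2005), 1396–1432.

[6] J. Forster and M. Warmuth, Relative expected instantaneous loss bounds, *J. Comput. System Sci.* 64 (2002), 76–102.

[7] P. Glasserman and B. Yu, Number of paths versus number of basis functions in American option pricing, *Ann. Appl. Probab.* 14 (2004), 2090–2119.

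[8] S. Kusuoka, Monte Carlo method for pricing of Bermuda type derivatives, *RIMS Kôkyûroku* 1264 (2002), 219–226.

[9] S. Kusuoka and Y. Morimoto, Least square regression methods for Bermudan derivatives and systems of functions, preprint UTMS 2014-7, University of Tokyo.

[10] F. Longstaff and E. Schwartz, Valuing American options by simulation: a simple least-squares approach, *Rev. Financ. Stud.* 14 (2001), 113–147.

[11] J. Mourtada, T. Vaškevičius and N. Zhivotovskiy, Distribution-free robust linear regression, arXiv:2102.12919.

[12] J. Tropp, User-friendly tail bounds for sums of random matrices, *Found. Comput. Math.* 12 (2012), 389–434.

[13] G. Weisz, A. György, T. Kozuno and Cs. Szepesvári, Confident approximate policy iteration for efficient local planning in \(q^\pi\)-realizable MDPs, arXiv:2210.15755.

[14] J. Woo, C. Liu and J. Choi, Leave-one-out least squares Monte Carlo algorithm for pricing Bermudan options, arXiv:1810.02071.

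[15] D. Zanger, Quantitative error estimates for a least-squares Monte Carlo algorithm for American option pricing, *Finance Stoch.* 17 (2013), 503–534.

[16] D. Zanger, General error estimates for the Longstaff–Schwartz least-squares Monte Carlo algorithm, *Math. Oper. Res.* 45 (2020), 923–946.
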